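# Optimal Generalization Error Bounds for Noisy Partial Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In noisy partial label learning (NPLL), each training instance carries a set of candidate labels that may miss the true label. For noise rate $\epsilon$, mean set size $\alpha$ and a loss bounded by $M$, Peng et al. (2025) bound the excess risk by $2(1-\frac{1-\epsilon}{\alpha})M$ plus statistical terms. Under the same hypotheses, we give a learner that reduces this constant to at most $(1-\frac{(1-\epsilon)^2}{\alpha})M$ and also reduces both statistical terms. We then determine the best possible constant for every bounded Lipschitz loss. For classification error and integer $\alpha\ge2$, with enough classes, it is $1-\frac{1-\epsilon}{\alpha}$, half of the earlier value. It is approached at rate $n^{-1/2}$ when samples are annotated independently. When the annotation may depend on the whole sample, the optimal rate is $n^{-1/4}$, up to logarithms.

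## 1 Introduction

Partial label learning (PLL) trains a classifier from instances annotated with a candidate label set (CLS) (Cour et al., 2011). NPLL allows the CLS to miss the true label (Lv et al., 2024). Such samples are called **noisy**, and the others **normal**. Let $\epsilon$ be the fraction of noisy samples and $\alpha$ the mean CLS size of the normal ones. Without any model of the annotator, Peng et al. (2025, Theorem 1) show that the minimizer $\hat f$ of the average candidate loss satisfies, with probability $1-\delta$,

$$R(\hat f)-R(f^*)\le 2\Big(1-\frac{1-\epsilon}{\alpha}\Big)M+4\sqrt2\rho\sum_{y=1}^C\mathfrak R_n(\mathcal H_y)+2M\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{1}$$

We call the first term, which persists as $n\to\infty$, the **bias**.

For $\alpha\ge2$ this bias exceeds the trivial bound $M$, and a better analysis of $\hat f$ cannot bring it below $M$. Take a single instance with true label 1, whose CLS is $\{1,2\}$ on normal samples and $\{2\}$ on noisy ones. Under classification error, $\hat f$ predicts label 2 and is always wrong. In binary classification with a perfect target, Blanc (2026) recently showed that randomized prediction halves the cost of label noise. To our knowledge, the best possible bias in NPLL has remained unknown.

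Our contributions are as follows.

- **A smaller bound under the same hypotheses.** We improve all three terms of (1), with a bias that is always below $M$ (Theorem 1).
- **The optimal bias for every loss.** We prove matching upper and lower bounds, without assuming a perfect target, and compute the main cases in closed form (Theorems 2 and 3).
- **The optimal rate.** In the generality of (1), the optimal bias requires the square root of the complexity term (Theorem 4). This also shows that Blanc's sample complexity is tight up to logarithms, and that it improves quadratically under independent noise.

## 2 Problem Setup

Let $[C]=\{1,\dots,C\}$ be the label space and $\Delta$ the probability simplex, with vertices $e_y$. Let $\mathcal F$ be a class of maps $\mathcal X\to\Delta$. The loss $\mathcal L:\Delta\times[C]\to[0,M]$ is $\rho$-Lipschitz in its first argument for the Euclidean norm. The risk is $R(f)=\mathbb E\mathcal L(f(x),y)$, and $f^*$ minimizes it over $\mathcal F$. Put $\mathcal H_y=\{x\mapsto f_y(x):f\in\mathcal F\}$ and

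$$\mathfrak R=\sum_{y=1}^C\mathfrak R_n(\mathcal H_y),\qquad \mathfrak R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(x_i),$$

where the $\sigma_i$ are independent fair signs. As in Peng et al., we assume measurability and the existence of optimizers. Near-optimizers would add an arbitrarily small error.

A predictor may output a distribution over $\Delta$, whose loss is the expected loss. For a convex loss it can be replaced by its mean, so our predictors can then be taken deterministic. The **classification loss** $\mathcal L(a,y)=1-a_y$ is the error probability of a label drawn from $a$. It has $M=\rho=1$.

The learner sees $(x_i,Y_i)_{i\le n}$ with $\varnothing\ne Y_i\subseteq[C]$. Unless stated otherwise, $0<\epsilon<1$ and $1<\alpha<C$ are given to it. A law of $(y,Y)$ is **feasible** if

$$\mathbb P(y\notin Y)-\epsilon\le0,\qquad \mathbb E\big[(|Y|-\alpha)\,\mathbb I(y\in Y)\big]\le0.\tag{2}$$

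We consider two models.

- **Arbitrary annotation.** The pairs $(x_i,y_i)$ are i.i.d. The CLSs may depend on their distribution and on the entire sample, provided the empirical law of $(y_i,Y_i)$ is feasible. This is the setting in which (1) is proved.
- **Independent annotation.** The triples $(x_i,y_i,Y_i)$ are i.i.d., and the law of $(y,Y)$ is feasible.

## 3 Theoretical Analysis

We begin with a direct replacement for (1). Define

$$\Gamma=1-\frac{(1-\epsilon)^2}{\alpha}-\frac{\epsilon^2}{C-\alpha}\quad\text{if }\alpha\le(1-\epsilon)C,\qquad \Gamma=1-\frac1C\quad\text{otherwise}.$$

In both cases $\Gamma\le1-\frac{(1-\epsilon)^2}{\alpha}<\min\{1,\,2(1-\frac{1-\epsilon}{\alpha})\}$.

**Theorem 1.** *Under arbitrary annotation, some learner outputs a mixture $\hat h$ of members of $\mathcal F$ such that, with probability at least $1-\delta$,*

$$R(\hat h)-R(f^*)\le\Gamma M+2\sqrt2\rho\,\mathfrak R+2M\sqrt{\frac{\log(1/\delta)}{2n}}.$$

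*Without knowledge of $\epsilon$ and $\alpha$, this is achievable with $1-\frac{1-\epsilon}{\alpha}+\epsilon$ in place of $\Gamma$. For the classification loss and integer $\alpha\le(1-\epsilon)C$, no learner restricted to mixtures can guarantee a bias below $\Gamma$.*

The proof is in Appendix A.1. Both versions have a strictly smaller bias than (1).

Predictors other than mixtures can do better. Call a finitely supported random tuple $(U,A,Y,y)$ with $A\in\Delta$ a **scenario** if $A$ and $Y$ are independent given $U$. Here $U$ stands for an instance, and $A$ for a competing prediction about which the CLS reveals nothing. Define

$$\operatorname{gap}=\mathbb E\min_{b\in\Delta}\mathbb E[\mathcal L(b,y)\mid U]-\mathbb E\mathcal L(A,y),\qquad V=\sup_{\text{scenarios satisfying (2)}}\operatorname{gap}.$$

**Theorem 2.** *For every loss, $V$ is the optimal bias in both models.*

*(a) For each $\tau>0$ there is a finite class $\mathcal F$ such that, for every $n$ and every learner, some independent annotation problem has $\mathbb ER(\hat h)-R(f^*)\ge V-\tau$. The same holds under arbitrary annotation for all large $n$.*

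*(b) Under independent annotation, some learner satisfies, with probability at least $1-\delta$,*

$$R(\hat h)-R(f^*)\le V+4\sqrt2\rho\,\mathfrak R+(7M+4\rho)\sqrt{\frac{\log(4/\delta)}{n}}.$$

*(c) Under arbitrary annotation, for each $\tau>0$ some learner has excess risk at most $V+\tau+K_\tau\mathfrak R+2M\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$. The constant $K_\tau$ does not depend on $\mathcal F$, $n$ or the distribution.*

The proof is in Appendix A.2. To evaluate $V$, let $w$ be the piecewise linear function with $w(k)=1/k$ at positive integers. Note that $w(\alpha)\ge1/\alpha$.

**Theorem 3.**

*(a) Every loss has $V\le\Gamma M$. For integer $\alpha$, the supremum of $V/M$ over all $C$ and all losses is $1-\frac{(1-\epsilon)^2}{\alpha}$.*

*(b) For $\mathcal L(a,y)=\frac12\|a-e_y\|^2$ and integer $\alpha\le(1-\epsilon)C$, we have $V=\Gamma/2$.*

*(c) For the classification loss and $\alpha\ge2$,*

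$$V\le1-(1-\epsilon)w(\alpha),$$

*with equality if $\lceil\alpha\rceil\le(1-\epsilon)C$. Theorem 2(b) holds with this bias for a learner that knows neither $\epsilon$ nor $\alpha$.*

The proof is in Appendix A.3. As an example, take $\epsilon=0.1$, $\alpha=2$, $C=10$ and $M=1$. The bias in (1) is $1.10$, and that of Theorem 1 is $0.594$. The optimal values are $0.55$ for classification and $0.297$ for the squared loss.

Our last theorem shows that the difference between Theorem 2(b) and 2(c) is unavoidable.

**Theorem 4.** *Consider the classification loss under arbitrary annotation.*

*(a) For $\alpha\ge2$ and each $\tau>0$, a learner that knows neither $\epsilon$ nor $\alpha$ satisfies, with probability at least $1-\delta$,*

$$R(\hat h)-R(f^*)\le1-(1-\epsilon)w(\alpha)+\tau+\frac{2\sqrt{2C}\,\mathfrak R}{\tau}+2\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*(b) Let $\epsilon<1/2$, let $\alpha\ge1$ be an integer, and let $C=2\alpha$. For positive integers $n,D$ with $n/D$ large enough in terms of $\epsilon$ and $\alpha$, there is a class with $\log|\mathcal F|=O(D\log(n/D))$ on which every learner, for some distribution with $R(f^*)=0$ and some annotator, has*

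$$\mathbb ER(\hat h)\ge1-\frac{1-\epsilon}{\alpha}+\frac{\epsilon}{9\alpha}\Big(\frac Dn\Big)^{1/4}.$$

The proof is in Appendix A.4. With the best $\tau$, the two middle terms in (a) sum to at most $4C^{1/4}\sqrt{\mathfrak R}$. The class in (b) has $\mathfrak R=O(\sqrt{D\log(n/D)/n})$ for fixed $C$. **The order $\sqrt{\mathfrak R}$ is therefore optimal up to a logarithmic factor.**

**Remark.** Suppose that $R(f^*)=0$ for the classification loss and that annotation is independent. Appendix A.3 then gives, for every $\alpha\ge1$ and with probability $1-\delta$,

$$R(\hat h)\le1-(1-\epsilon)w(\alpha)+8\sqrt2\,\mathfrak R+15\sqrt{\log(4/\delta)/n}.\tag{3}$$

For a binary class of VC dimension $d$ and $\alpha=1$, error $\epsilon+\gamma$ thus needs only $O((d+\log\frac1\delta)/\gamma^2)$ samples. Against a sample-dependent adversary, Blanc (2026, Theorem 4) uses $\widetilde O(d/\gamma^4)$ samples. By Theorem 4(b), this order is necessary in the worst case for an adversary allowed $\epsilon n$ label changes.

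## 4 Proposed Method

### 4.1 Pricing of Labels

Our learners assign a **price** $c(y,Y)$ to each possible true label. It is the excess loss they accept if that label is correct. For a prediction $h$, put

$$G_{h,Y}(a)=\max_{y\in[C]}\{\mathcal L(h,y)-\mathcal L(a,y)-c(y,Y)\}.$$

This function is $\rho$-Lipschitz and can be evaluated without the true label. A **response** $\nu$ maps each finitely supported law $\pi$ on $\Delta$ to a prediction. The pair $(c,\nu)$ is **admissible** if

$$\mathbb E_{A\sim\pi}G_{\nu(\pi),Y}(A)\le0\quad\text{for all }\pi\text{ and }Y.\tag{4}$$

Lemma 3 provides an optimal pair for every loss. For classification there is an explicit one. Sort the labels so that $p=\mathbb E_\pi A$ has $p_1\ge p_2\ge\cdots$, and set

$$c(y,Y)=1-\min\Big\{\frac1{|Y|},\frac23\Big\}\mathbb I(y\in Y),\qquad \nu(p)=\begin{cases}e_1,&p_1>3p_2,\\ (e_1+e_2)/2,&p_1\le3p_2.\end{cases}\tag{5}$$

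### 4.2 Learning under Arbitrary Annotation

For $z\in[C]^n$, let $\widehat R_z$ be the empirical risk with labels $z$, and let $f_z$ minimize it over $\mathcal F$. Given a class $\mathcal G$ of predictors, we output the finite mixture $\hat h$ of members of $\mathcal G$ that minimizes

$$\max_{z\in[C]^n}\Big\{\widehat R_z(h)-\widehat R_z(f_z)-\frac1n\sum_ic(z_i,Y_i)\Big\}.\tag{6}$$

Theorem 1 uses $\mathcal G=\mathcal F$. Theorems 2(c) and 4(a) use smoothed responses.

### 4.3 Learning under Independent Annotation

Smoothing causes the slower rate. The following rule avoids it.

**Algorithm 1.** *Input:* a sample $S$ of $m-1$ annotated instances, a query $x$, and an admissible pair.

1. Arrange the query and the instances of $S$ in uniformly random order $x_1,\dots,x_m$.
2. For $t=1,2,\dots$:
   - For independent uniform $\sigma_s\in\{\pm1\}^C$, let $f^\sigma$ maximize
   $$\psi_t(f)=\sum_{s<t}G_s(f(x_s))+2\sqrt2\rho\sum_{s>t}\langle\sigma_s,f(x_s)\rangle.$$
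   - Let $\pi_t$ be the law of $f^\sigma(x_t)$ over the signs, and set $\nu_t=\nu(\pi_t)$.
   - If position $t$ holds the query, return $\nu_t$. Otherwise set $G_t=G_{\nu_t,Y_t}$.

Let $h_S(x)$ be the output averaged over the orders. The learner $\hat h$ is the uniform mixture of $h_{S_{m-1}}$ over $n/2<m\le n$, where $S_j$ consists of the first $j$ samples.

## 5 Related Work

### 5.1 Partial Label Learning

Cour et al. (2011) and Liu & Dietterich (2014) obtain learnability by limiting how often a wrong label accompanies the true one. Lv et al. (2024) analyze average losses under generation processes in which the true label dominates. Those assumptions can remove the bias. Like Peng et al. (2025), we assume only the two averages in (2).

### 5.2 Learning with Label Noise

Im & Grigas (2023) and Zhu et al. (2024) prove that instance-dependent label noise causes irreducible error. The closest work is Blanc (2026), who lowers the optimal deterministic error $2\epsilon$ of Bshouty et al. (2002) to $\epsilon$ for binary realizable problems. Our game (6) and its smoothing follow his minimax approach, and he also observed that mixtures can be suboptimal. Klivans et al. (2026) combine a response condition like (4) with online optimization, using $\widetilde O(d/\gamma^4)$ samples in a model that also corrupts instances.

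We borrow several other techniques:

- The perturbation in Algorithm 1 is the random playout of Cesa-Bianchi & Shamir (2011) and Rakhlin et al. (2012).
- The conversion to high probability follows Aden-Ali et al. (2023) and Dughmi et al. (2025).
- The comparison of two independent labels goes back to Cover & Hart (1967).
- The sign selection in Theorem 4(b) is inspired by the leaderboard attack of Blum & Hardt (2015).

## 6 Conclusion

We have determined how much excess risk a given noise rate and mean CLS size force, for every bounded Lipschitz loss. For classification, the optimal bias with $\alpha\ge2$ is attainable without knowing either quantity. The number of samples needed to approach it depends polynomially on whether the annotator can inspect the whole sample.

## A Appendix

Besides standard minimax, duality and concentration theorems, we use two results.

- **Khinchin's inequality** (Szarek, 1976). For a uniform sign vector $\sigma$, $\mathbb E|\langle\sigma,v\rangle|\ge\|v\|/\sqrt2$.
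- **Vector contraction** (Maurer, 2016). For $\rho$-Lipschitz real functions $\phi_i$ and a class of vector-valued maps $g$,
$$\mathbb E\sup_g\sum_i\sigma_i\phi_i(g(x_i))\le\sqrt2\rho\,\mathbb E\sup_g\sum_{i,j}\sigma_{ij}g_j(x_i).$$

### A.1 Proof of Theorem 1

We first prove two lemmas.

**Lemma 1.** *There is a map $Y\mapsto q(Y)\in\Delta$ with $\mathbb E\|e_y-q(Y)\|^2\le\Gamma$ under every feasible law.*

*Proof.* Put $u=1-\epsilon$. If $\alpha>uC$, take $q$ uniform on $[C]$. Otherwise, by the convex–concave minimax theorem, it suffices to show that every feasible law has $\mathbb E\|\mathbb E[e_y\mid Y]\|^2\ge1-\Gamma$.

Let $W=\mathbb P(y\in Y\mid Y)$ and $K=|Y|$. By Cauchy–Schwarz,

$$\|\mathbb E[e_y\mid Y]\|^2\ge\phi:=\frac{W^2}K+\frac{(1-W)^2}{C-K},$$

where the last term is zero if $K=C$. Set

$$a=\frac u\alpha,\quad b=\frac{\epsilon}{C-\alpha}\le a,\quad \kappa=\frac{a^2-b^2}u\in\Big[0,\frac u{\alpha^2}\Big],\quad s=W-u,\quad t=K-\alpha.$$

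The first term of $\phi$ equals $2aW-a^2K+(W-aK)^2/K$. The second is at least $2b(1-W)-b^2(C-K)$. Hence

$$\phi\ge ua+\epsilon b+2(a-b)s-\kappa Wt+\Big[\kappa st+\frac{(W-aK)^2}{K}\Big].$$

The bracket is affine in $\kappa$ and nonnegative at $\kappa=0$. At $\kappa=u/\alpha^2$, with $r=W/u$ and $k=K/\alpha$, it equals

$$\frac{u^2}{\alpha}\Big(rk+\frac{r^2}k+1-3r\Big),$$

which is nonnegative by the AM–GM inequality. So the bracket is nonnegative throughout. Feasibility gives $\mathbb Es\ge0$ and $\mathbb E[Wt]\le0$. Therefore $\mathbb E\phi\ge ua+\epsilon b=1-\Gamma$. ∎

**Lemma 2.** *Suppose that, for every sample and every law of $z$, some finite mixture $h$ from $\mathcal G$ makes the expectation of the braces in (6) at most $\tau$. Then with probability $1-\delta$, simultaneously for all CLSs,*

$$R(\hat h)-R(f^*)\le\frac1n\sum_ic(y_i,Y_i)+\tau+2\mathfrak R_n(\mathcal L\circ\mathcal G)+2M\sqrt{\frac{\log(1/\delta)}{2n}}.$$

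*Proof.* There are finitely many $z$, so the minimax theorem bounds the value of (6) by $\tau$. Taking $z$ to be the true labels shows that the clean empirical risk satisfies $\widehat R(\hat h)-\widehat R(f^*)\le\frac1n\sum_ic(y_i,Y_i)+\tau$.

Now consider $\sup_h[R(h)-R(f^*)-\widehat R(h)+\widehat R(f^*)]$. This supremum is the same over $\mathcal G$ and over its mixtures, and it depends only on the clean sample. Its mean is at most $2\mathfrak R_n(\mathcal L\circ\mathcal G)$ by symmetrization. Changing one sample changes it by at most $2M/n$. McDiarmid's inequality completes the proof. ∎

**Upper bound.** Suppose that $(A,y)$ and $(A',y')$ are i.i.d. given a variable $T$, and let $q$ be a function of $T$. Then

$$\begin{aligned}\mathbb E[\mathcal L(A',y)-\mathcal L(A,y)]&=\tfrac12\mathbb E[\mathcal L(A',y)-\mathcal L(A',y')+\mathcal L(A,y')-\mathcal L(A,y)]\\&\le M\,\mathbb P(y\ne y')=M\,\mathbb E\|e_y-\mathbb E[e_y\mid T]\|^2\le M\,\mathbb E\|e_y-q\|^2.\end{aligned}\tag{7}$$

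Take $\mathcal G=\mathcal F$ and $c(y,Y)=M\|e_y-q(Y)\|^2$. Given a law of $z$, let $h$ be the law of $f_{z'}$ for an independent copy $z'$. Applying (7) to $(f_z(x_i),z_i)$ for each $i$ verifies the hypothesis of Lemma 2 with $\tau=0$. Lemma 1 and vector contraction give the bound.

If $\epsilon$ and $\alpha$ are unknown, take $q(Y)$ uniform on $Y$. Then $c/M=1-1/|Y|$ on normal samples and $c/M\le2$ on noisy ones. By Jensen's inequality its mean is at most $1-\frac{1-\epsilon}\alpha+\epsilon$.

**Lower bound for mixtures.** For a rational $\epsilon'<\epsilon$, let $q^\circ$ spread mass $1-\epsilon'$ evenly on $[\alpha]$ and mass $\epsilon'$ evenly on the other labels. For a suitable $N$, let $\Theta\subset[C]^N$ be the set of words whose letter frequencies are exactly $q^\circ$. Take $x$ uniform on $[N]$, $y=\theta_x$, $Y=[\alpha]$ and $\mathcal F=\{x\mapsto e_{\theta_x}:\theta\in\Theta\}$.

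The observations do not depend on $\theta$, and $R(f^*)=0$. The sample is feasible with probability tending to one. For uniform $\theta\in\Theta$, each member of $\mathcal F$, and hence each mixture, has average risk $1-\|q^\circ\|^2$. This tends to $\Gamma$ as $\epsilon'\uparrow\epsilon$. ∎

### A.2 Proof of Theorem 2

**Lemma 3.** *There is an admissible pair with $0\le c\le3M$ and $\mathbb Ec(y,Y)\le V$ under every feasible law.*

*Proof.* Let $g_1=\mathbb I(y\notin Y)-\epsilon$ and $g_2=(|Y|-\alpha)\mathbb I(y\in Y)$. The triples $(\operatorname{gap},\mathbb Eg_1,\mathbb Eg_2)$ of all scenarios form a convex set, since two scenarios can be mixed by a coin included in $U$. A constant scenario with $Y=\{y\}$ satisfies (2) strictly. Lagrange duality therefore gives $\lambda_1,\lambda_2\ge0$ such that every scenario has

$$\operatorname{gap}\le\mathbb Ec_0,\qquad c_0=V+\lambda_1g_1+\lambda_2g_2.$$

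Fix $\pi$. The laws $Q$ of $(A,Y,y)$ with $A\sim\pi$ independent of $Y$ form a polytope, because the constraints $Q(a,Y)=\pi(a)Q(Y)$ are linear. The loss vectors of randomized predictions form a compact convex subset of $\mathbb R^C$. Thus

$$\min_h\max_Q\mathbb E_Q[\mathcal L(h,y)-\mathcal L(A,y)-c_0]=\max_Q\,(\operatorname{gap}-\mathbb E_Qc_0)\le0,$$

where $U$ is constant on the right. Let $\nu(\pi)$ attain the minimum. Choosing $Q$ with $Y$ fixed and with $y$ the maximizing label for each $A$ proves (4) for $c_0$.

Applying (4) to a point mass at a minimizer of $\mathcal L(\cdot,y)$ shows that $c_0(y,Y)\ge0$. Now put $c=\min\{c_0,3M\}$ and fix $Y$. If all prices are at least $M$, then $G\le0$. Otherwise an unchanged term of the maximum exceeds $-2M$, while every truncated term is at most $-2M$, so $G$ is unchanged. Hence (4) persists. Finally, $\mathbb Ec\le\mathbb Ec_0\le V$ under (2). ∎

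**Lemma 4.** *Run the loop of Algorithm 1 through all rounds of any sequence $(x_t,Y_t)_{t\le m}$. Let $W_m=\mathbb E_\sigma\sup_f\sum_{t\le m}\langle\sigma_t,f(x_t)\rangle$. Then for all labels $y_t$ and all $f\in\mathcal F$,*

$$\sum_{t\le m}[\mathcal L(\nu_t,y_t)-\mathcal L(f(x_t),y_t)-c(y_t,Y_t)]\le2\sqrt2\rho\,W_m.$$

*Proof.* Put $\beta=2\sqrt2\rho$, $\Phi_0=\beta W_m$ and $\Phi_t=\mathbb E_\sigma\sup_f[\psi_t(f)+G_t(f(x_t))]$. Fix the signs after time $t$, and let $a=f^\sigma(x_t)$. Every $f$ has $\psi_t(f)\le\psi_t(f^\sigma)$, so

$$\begin{aligned}\mathbb E_{\sigma_t}\sup_{g\in\mathcal F}[\psi_t(g)+\beta\langle\sigma_t,g(x_t)\rangle]&\ge\psi_t(f)+\beta\,\mathbb E\max\{\langle\sigma_t,f(x_t)\rangle,\langle\sigma_t,a\rangle\}\\&=\psi_t(f)+\tfrac\beta2\,\mathbb E|\langle\sigma_t,f(x_t)-a\rangle|\\&\ge\psi_t(f)+\rho\|f(x_t)-a\|\\&\ge\psi_t(f)+G_t(f(x_t))-G_t(a).\end{aligned}$$

Take the supremum over $f$ and average over the remaining signs, on which $G_t$ does not depend. By (4), $\Phi_{t-1}\ge\Phi_t-\mathbb E_{\pi_t}G_t\ge\Phi_t$. The sum in the lemma is at most $\Phi_m\le\Phi_0$. ∎

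**Proof of (a).** Choose a scenario with gap above $V-\tau/2$ that satisfies (2) strictly. This is possible by mixing in a little of the constant scenario above.

Let $x=(u,i)$, where $u$ has the law of $U$ and $i$ is independent and uniform on $[N]$. Let $\mathcal F$ be the finite class of all maps $\theta$ sending each $(u,i)$ into the support of $A$ given $U=u$. Under $P_\theta$, draw $Y$ from its law given $U=u$. Then draw $y$ from its law given $U=u$, $A=\theta(x)$ and $Y$. The observations have the same law for every $\theta$.

Draw the values $\theta(u,i)$ independently from the law of $A$ given $U=u$. By the conditional independence in the scenario, $(u,\theta(x),Y,y)$ has the scenario's law given $i$. Since $\hat h$ is independent of $\theta$, its average risk is at least $\mathbb E\min_b\mathbb E[\mathcal L(b,y)\mid U]$. The average risk of the classifier $\theta$ under $P_\theta$ is $\mathbb E\mathcal L(A,y)$. So the average excess risk is at least the gap.

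By the law of large numbers, $P_\theta$ satisfies (2) strictly with probability tending to one as $N\to\infty$. Conditioning on this event changes the average by $o(1)$, uniformly in the learner and in $n$. This proves the claim for independent annotation. Under the finitely many remaining $P_\theta$, the sample is feasible with probability tending to one as $n\to\infty$. An arbitrary annotator can reveal the true labels when it is not, which proves the second claim.

**Proof of (b).** Use the pair of Lemma 3. Write $Z_i=(x_i,y_i,Y_i)$, $c_i=c(y_i,Y_i)$ and $r=\sqrt{\log(4/\delta)/n}$. Let $\operatorname{av}_m$ denote the average over $n/2<m\le n$, which has at least $n/2$ terms. Put

$$D_m=\mathcal L(h_{S_{m-1}}(x_m),y_m)-\mathcal L(f^*(x_m),y_m)\in[-M,M].$$

Each of the following four inequalities fails with probability at most $\delta/4$.

First, $\mathbb E[D_m\mid Z_{<m}]=R(h_{S_{m-1}})-R(f^*)$. The Azuma–Hoeffding inequality gives

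$$R(\hat h)-R(f^*)\le\operatorname{av}_mD_m+2Mr.$$

Second, let $\mathcal B_m$ be generated by the multiset $\{Z_1,\dots,Z_m\}$ and by $Z_{m+1},\dots,Z_n$. These $\sigma$-fields decrease in $m$. Since $h_S$ is symmetric in $S$, the variable $D_m$ is $\mathcal B_{m-1}$-measurable. Given $\mathcal B_m$, the triple $Z_m$ is uniform in the multiset. Averaging Lemma 4 over all orders thus bounds $\mathbb E[D_m\mid\mathcal B_m]$ by $\frac1m(\sum_{i\le m}c_i+2\sqrt2\rho W_m)$. Jensen's inequality gives $0\le W_m\le W_n$. Applying Azuma–Hoeffding in reverse time,

$$\operatorname{av}_mD_m\le\operatorname{av}_m\frac1m\sum_{i\le m}c_i+\frac{4\sqrt2\rho}nW_n+2Mr.$$

Third, the average of prices is a convex combination of the $c_i$ with weights at most $2/n$. By Hoeffding's inequality it is at most $\mathbb Ec+3Mr$.

Fourth, deleting one instance lowers $W_n$ by an amount in $[0,1]$, and $\mathbb EW_n\le n\mathfrak R$. By McDiarmid's inequality, $W_n/n\le\mathfrak R+r/\sqrt2$.

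Combining the four inequalities proves (b). The argument applies to any admissible pair with $0\le c\le3M$, with $\mathbb Ec$ in place of $V$.

**Proof of (c).** Suppose that, for every finitely supported law $\omega$ on $\mathcal F$, we have a predictor $h_\omega$ with

$$\mathbb E_{f\sim\omega}G_{h_\omega(x),Y}(f(x))\le\tau\quad\text{for all }x,Y.\tag{8}$$

Then Lemma 2 applies to $\mathcal G=\{h_\omega\}$, by taking $\omega$ to be the law of $f_z$.

Let $\gamma=\tau/(\rho+4M)$. Choose a finite Lipschitz partition of unity $\phi=(\phi_j)$ on $\Delta$, with $\phi_j$ supported within distance $\gamma$ of a point $a_j$. On the simplex of laws on $\{a_j\}$, choose another such partition $(\chi_l)$, with $\chi_l$ supported within $\ell_1$-distance $\gamma$ of a law $\pi^l$. Define

$$p_\omega(x)=\mathbb E_\omega\phi(f(x)),\qquad h_\omega(x)=\sum_l\chi_l(p_\omega(x))\,\nu(\pi^l),$$

where the last sum is a mixture of predictions.

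The function $G_{h,Y}(a)$ is convex in the mixture $h$, is $\rho$-Lipschitz in $a$, and is at most $4M$ in absolute value. So replacing the law of $f(x)$ by $p_\omega(x)$ costs at most $\rho\gamma$, and replacing this by $\pi^l$ costs at most $4M\gamma$. Now (4) gives (8).

Finally, $\mathcal L(h_\omega(x),y)$ is a Lipschitz function of $p_\omega(x)$. Each coordinate of $p_\omega$ lies in the convex hull of $\phi_j\circ\mathcal F$. Two applications of vector contraction give $2\mathfrak R_n(\mathcal L\circ\mathcal G)\le K_\tau\mathfrak R$. ∎

### A.3 Proof of Theorem 3

**(a)** Given a scenario, draw an independent copy $(A',y')$ conditionally on $T=(U,Y)$. The law of $A'$ given $(U,Y,y)$ depends only on $U$. Hence $\operatorname{gap}\le\mathbb E[\mathcal L(A',y)-\mathcal L(A,y)]$. By (7) and Lemma 1, this is at most $\Gamma M$.

For sharpness, take $q^\circ$ and $\Theta\subset[K]^N$ as in Appendix A.1, over an alphabet of size $K$. Use the label space $[N]\times[K]$, and put $a_\theta=\frac1N\sum_ie_{(i,\theta_i)}$. Let $\Pi$ be the Euclidean projection onto the convex hull of the $a_\theta$. The loss

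$$\mathcal L(a,y)=1-N\,\Pi(a)_y$$

is Lipschitz and takes values in $[0,1]$. For independent uniform $\theta$ and $i$, let $U$ be constant, $A=a_\theta$, $Y=\{i\}\times[\alpha]$ and $y=(i,\theta_i)$. This is a feasible scenario with $\mathcal L(A,y)=0$. Each fixed $a_{\theta'}$, and hence each fixed prediction, has expected loss $1-\|q^\circ\|^2$. Let $K\to\infty$ and $\epsilon'\uparrow\epsilon$.

**(b)** Let $\bar q=\mathbb E[e_y\mid U,Y]$. Conditional independence gives $\mathbb E[\bar q\mid U,A]=\mathbb E[e_y\mid U]$. By the Pythagorean identity, Jensen's inequality and Lemma 1,

$$2\operatorname{gap}\le\mathbb E\|\mathbb E[e_y\mid U,A]-\mathbb E[e_y\mid U]\|^2=\mathbb E\|\mathbb E[e_y-\bar q\mid U,A]\|^2\le\mathbb E\|e_y-\bar q\|^2\le\Gamma.$$

Equality holds for constant $U$, $Y=[\alpha]$, $A=e_y$ and $y\sim q^\circ$ with $\epsilon'=\epsilon$.

**(c)** We first check that (5) is admissible. Fix $Y$, and write $v=\min\{1/|Y|,2/3\}$ and $h=\nu(p)$. The function

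$$G(a)=\max_y\{a_y-h_y-1+v\,\mathbb I(y\in Y)\}$$

is convex, so $\mathbb E_\pi G\le\Sigma:=\sum_bp_bG(e_b)$. Moreover,

$$G(e_b)=v-h_b\quad(b\in Y),\qquad G(e_b)=\max\Big\{-h_b,\ v-1-\min_{y\in Y}h_y\Big\}\quad(b\notin Y).$$

Write $p(Y)=\sum_{b\in Y}p_b$. The following cases are exhaustive, and in each of them $\Sigma\le0$.

| Condition on $p$ | CLS | Value of $\Sigma$ |
|---|---|---|
| $p_1>3p_2$ | $1\in Y$ | $vp(Y)-p_1$ |
| $p_1>3p_2$ | $1\notin Y$ | $vp(Y)-(1-v)p_1\le p_2-p_1/3$ |
| $p_1\le3p_2$ | at least two labels | $vp(Y)-(p_1+p_2)/2$ |
| $p_1\le3p_2$ | $\{b\}$ with $b\le2$ | $\frac23p_b-(p_1+p_2)/2\le(p_1-3p_2)/6$ |
| $p_1\le3p_2$ | $\{b\}$ with $b\ge3$ | $\frac23p_b-(p_1+p_2)/3$ |

Next, let $j=\lfloor\alpha\rfloor$ and $\ell(k)=\frac{2j+1-k}{j(j+1)}$, so that $\ell(\alpha)=w(\alpha)$. At positive integers,

$$\frac1k-\ell(k)=\frac{(k-j)(k-j-1)}{kj(j+1)}\ge0.$$

Also $\ell(1)=2/(j+1)\le2/3$. Since $\ell$ is affine and decreasing, (2) gives

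$$\mathbb Ec\le1-\mathbb E[\ell(|Y|)\mathbb I(y\in Y)]\le1-(1-\epsilon)w(\alpha).\tag{9}$$

Applying (4) to the law of $A$ given $U$ shows that every scenario has $\operatorname{gap}\le\mathbb Ec$. This bounds $V$. The pair (5) involves neither $\epsilon$ nor $\alpha$, so the proof of Theorem 2(b) gives the claimed learner.

For equality, let $U\in\{\lfloor\alpha\rfloor,\lceil\alpha\rceil\}$ have mean $\alpha$, and let $Y=[U]$. Draw $y$ uniformly from $Y$ with probability $1-\epsilon$, and uniformly from its complement otherwise. Put $A=e_y$. Since $U\le(1-\epsilon)C$, the likeliest label has probability $(1-\epsilon)/U$. The gap is therefore $1-(1-\epsilon)w(\alpha)$. ∎

**Proof of (3).** Use $c=1-\mathbb I(y\in Y)/|Y|$ and $\nu(p)=e_1$, and replace $\mathcal L(a,y)$ by $2\mathcal L(a,y)$ in the definition of $G$. Then $G$ is convex and 2-Lipschitz, with $G(e_b)=\mathbb I(b\in Y)/|Y|-h_b$. So $\Sigma=p(Y)/|Y|-p_1\le0$, and (4) holds. Because $\mathcal L(f^*(x),y)=0$ almost surely, Lemma 4 remains valid for $f^*$ and the true labels, with $\rho=2$. For this price, (9) holds for all $\alpha\ge1$. The proof of Theorem 2(b) now gives (3). ∎

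### A.4 Proof of Theorem 4

**(a)** The rule (5) and the inequality $\Sigma\le0$ are homogeneous, so they apply to all nonnegative vectors $p$. For $\zeta$ uniform on $[0,1]^C$, define

$$\tilde\nu(p)=\mathbb E\,\nu(p+\tau\zeta),\qquad h_\omega(x)=\tilde\nu(\mathbb E_\omega f(x)).$$

We always have $G_{h,Y}(e_b)\ge-h_b$. For $h=\nu(p+\tau\zeta)$ it follows that

$$\sum_bp_bG_{h,Y}(e_b)\le-\tau\sum_b\zeta_bG_{h,Y}(e_b)\le\tau.$$

Convexity of $G$ in $h$ and in $a$ gives (8).

The laws of $p+\tau\zeta$ and $p'+\tau\zeta$ are within total variation $\|p-p'\|_1/\tau$. So each coordinate of $\tilde\nu$ is $(\sqrt C/\tau)$-Lipschitz, and vector contraction gives $\mathfrak R_n(\mathcal L\circ\mathcal G)\le\sqrt{2C}\,\mathfrak R/\tau$. Apply Lemma 2 and (9).

**(b)** The annotator will report a majority vote that correlates with the truth on the sample, but is nearly useless elsewhere.

*The problem.* Let $N=\lceil2n/D\rceil$, and let $m$ be the least odd integer with $m\ge\sqrt{2N}$. Put

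$$\mu_k=\mathbb E\Big|\frac1k\sum_{i\le k}\sigma_i\Big|\in\Big[\frac1{\sqrt{2k}},\frac1{\sqrt k}\Big],\qquad \mu=\mu_m,\qquad \lambda=\frac{\epsilon}{1/2-3\mu/8}.$$

For large $n/D$ we have $2\epsilon<\lambda<1$.

The labels are $\{\pm1\}\times[\alpha]$. The instances are a point $x_0$ and the triples $(g,i,\xi)\in[D]\times[N]\times\{\pm1\}^m$. We call $g$ the block and $(g,i)$ the index. A classifier is specified by $r\in[\alpha]$ and, for each block, a coordinate $J_g\in[m]$ and a sign $\varsigma_g$. It predicts $(b(x),r)$, where $b(x_0)=1$ and $b(g,i,\xi)=\varsigma_g\xi_{J_g}$. Thus $|\mathcal F|=\alpha(2m)^D$.

Draw the target uniformly from $\mathcal F$, and draw independent uniform vectors $\xi^{g,i}$. The instance distribution puts mass $1-\lambda$ on $x_0$ and spreads mass $\lambda$ evenly over the points $(g,i,\xi^{g,i})$. It suffices to bound the learner's risk on average over these choices.

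*The annotator.* Condition on the sampled indices. In each block, whose name we suppress, the annotator constructs a vector $s\in\{\pm1\}^m$. It sets $s_J=\varsigma$. Let $N'\le N$ be the number of unsampled indices in the block. Independently for each $l\ne J$, with probability $1/(m\mu_{N'})\le1$ it sets

$$s_l=-\operatorname{sign}\sum_{i\text{ unsampled}}b_i\xi^i_l,\qquad b_i=\varsigma\xi^i_J,$$

breaking ties by a fair coin. Otherwise, or if $N'=0$, it takes $s_l$ to be a fair sign. A sampled point receives the CLS $\{\operatorname{sign}\langle s,\xi^i\rangle\}\times[\alpha]$, and $x_0$ receives $\{1\}\times[\alpha]$.

Given $J$, $\varsigma$ and the sampled vectors, the variables $b_i$ and $b_i\xi_l^i$, for unsampled $i$ and $l\ne J$, are independent fair signs. Each $s_l$ depends only on the column $(b_i\xi^i_l)_i$ and on its own coins. Negating that column and its fair coins negates $s_l$ and preserves every product $s_lb_i\xi^i_l$. This gives two facts.

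1. The vector $s$ is uniform. Moreover, $s$, $J$ and the sampled vectors are mutually independent.
2. Fix an unsampled $i$ and put $z_l=b_is_l\xi^i_l$. Given $s$, $J$ and the sample, $b_i$ is a fair sign independent of $z$. We have $z_J=1$, and the other $z_l$ are independent with mean $-1/m$.

*Accuracy of the learner.* Reveal all the vectors $s$ to the learner. Together with the sampled instances they determine the CLSs. Given this information, $J$ is uniform by fact 1. At a sampled index, the best probability of guessing $b_i$ is therefore $\frac12(1+|\langle s,\xi^i\rangle|/m)$, which has mean $(1+\mu)/2$.

At an unsampled index, put $\bar z=\frac1m\sum_lz_l$. By fact 2, the density of $z$ relative to the uniform law is

$$\frac1m\sum_{J=1}^m(1+z_J)\prod_{l\ne J}\Big(1-\frac{z_l}m\Big)=\frac{1+\bar z}{1-1/m}\prod_{l=1}^m\Big(1-\frac{z_l}m\Big)\le\frac{(1+\bar z)e^{-\bar z}}{1-1/m}\le\frac1{1-1/m}.$$

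Given $s$, the map $(b_i,z)\mapsto(b_i,\xi^i)$ is a bijection. So $(b_i,\xi^i)$ also has density at most $1/(1-1/m)$ relative to the uniform law. Any guess of $b_i$ from $\xi^i$ thus succeeds with probability at most $\frac1{2(1-1/m)}\le\frac12+\frac1m$.

At most half of the $DN$ indices are sampled. The expected error in predicting $b(x)$ is therefore at least

$$\lambda\Big(\frac12-\frac\mu4-\frac1m\Big)=\epsilon+\frac{\lambda\mu}8-\frac\lambda m.$$

The component $r$ is uniform and independent of the observations, the test instance and $b$. So the expected accuracy on the full label is $1/\alpha$ times the expected accuracy on $b$.

*Feasibility.* Every CLS has size $\alpha$. By fact 1, distinct sampled indices are noisy independently, each with probability $(1-\mu)/2$. Hence the empirical noise rate has mean $\lambda(1-\mu)/2=\epsilon-\lambda\mu/8$. Two samples share an index with probability at most $1/(DN)$, so its variance is at most $2/n$. By Chebyshev's inequality, it exceeds $\epsilon$ with probability $O(m/n)=O(1/m)$, with constants depending on $\epsilon$. On that event the annotator reports $\{b(x_i)\}\times[\alpha]$ instead. It is then always feasible, and the expected risk changes by $O(1/m)$.

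We conclude that

$$\mathbb ER(\hat h)\ge1-\frac{1-\epsilon}\alpha+\frac{\epsilon\mu}{4\alpha}-O(1/m).$$

As $n/D\to\infty$, we have $m\sim2\sqrt{n/D}$ and $\mu\ge(\frac12-o(1))(D/n)^{1/4}$. This proves the claim. ∎

### A.5 Limitation

The results are statistical. We do not claim that the learners are efficient, and they differ from the minimizer $\hat f$ in (1). The lower bounds concern the worst class $\mathcal F$, and a particular class may allow a smaller bias. Outside the cases of Theorem 3, including classification with $1<\alpha<2$, the value $V$ is characterized but not given in closed form. Under arbitrary annotation, the optimal rate is established only for the classification loss.
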